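# High-Dimensional $L_2$-Boosting with Dyadic Steps: Exact Cancellation and Rate of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known rates for $L_2$Boosting under a sparse eigenvalue condition rest on counting how often the algorithm revisits a variable. We ask whether a revisit can *undo* a selection. It can, if step lengths are rounded to powers of two. When the smallest sparse eigenvalue exceeds $1/2$, false variables then cancel exactly, the iterates have $O(s)$ nonzero coefficients, and the noiseless algorithm converges exponentially. With noise, a feasible stopping rule gives the LASSO rate $s\log p/n$, without projections, penalties, deletion steps or a beta-min condition. For the version whose steps never increase, we show that the threshold $1/2$ is sharp. We also show that the effect is arithmetic. Powers of any integer work, but for almost every ratio $r\ge2$ no stopping time attains the LASSO rate uniformly, however close to orthogonal the designs are.

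## 1. Introduction

$L_2$Boosting builds a regression fit one coordinate at a time, always updating the regressor that is most correlated with the residual (Friedman, 2001; Bühlmann and Yu, 2003). Its noiseless form is matching pursuit (Mallat and Zhang, 1993), also called the pure greedy algorithm (PGA). Bühlmann (2006) proved consistency in high dimensions.

Luo, Spindler and Kueck (2016, 2025), henceforth LSK, obtained rates for $s$-sparse signals when the sparse eigenvalues of the design are at least $1-c$. They follow the set $T^m$ made up of the true variables and those selected in the first $m$ steps. A step of the PGA removes at least a fraction $(1-c)/|T^m|$ of the squared error, and frequent *revisits* of $T^m$ slow the growth of this set. But $T^m$ never shrinks. The resulting approximation rate is polynomial in $m$, and the prediction bound is slower than that of the LASSO (Bickel, Ritov and Tsybakov, 2009).

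This suggests a question. **Can a revisit remove a variable, and can this happen often enough to give the LASSO rate if only the step length is changed?** A least squares step returns a coefficient to zero only by coincidence. If all steps are integer multiples of a common length $h$, however, a false coefficient is either zero or at least $h$ in size. Many errors of that size cannot stay hidden from the selection rule. We prove three things.

1. If $c<1/2$, steps that are powers of two give exponential convergence, models of size $O(s)$ and the LASSO rate (Theorems 1 and 3). No upper sparse eigenvalue or bound on the signal is needed.
2. With non-increasing steps, the rate guarantees fail for every $c\ge1/2$ (Theorems 2 and 4).
3. They also fail for every $c>0$ if the base two is replaced by a typical real number (Theorems 2 and 4). The gain therefore comes from exact cancellation, and not from the approximate size of the steps.

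Earlier routes to fast rates alter the algorithm more deeply. Orthogonal boosting projects after every step and needs no restriction like $c<1/2$ (Zhang, 2011; see also Stankewitz, 2024). Iterated post-boosting (Kueck et al., 2023) projects periodically, and restricted boosting (LSK, 2025) constrains the selection; both come close to the LASSO rate. Zhao and Yu (2007) add backward steps, and Freund, Grigas and Mazumder (2017) shrink all coefficients. For unmodified matching pursuit, exponential convergence is known under incoherence conditions that exclude false selections (Gribonval and Vandergheynst, 2006), while recovery can fail under the restricted nullspace property (Vogt, 2018). To our knowledge, the LASSO rate under a sparse eigenvalue condition has not been obtained before from the step length alone.

Several ingredients have precedents. Steps of fixed length define forward stagewise regression (Efron et al., 2004). Quantized or prescribed greedy steps appear in Goyal, Vetterli and Thao (1998) and Temlyakov (2007). Step halving is classical in pattern search, where Torczon (1997) uses the nested lattices to prove convergence. In our setting the lattice acts like hard thresholding (Blumensath and Davies, 2009), and our induction over scales resembles the homotopy analysis of Xiao and Zhang (2013).

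Section 2 defines the algorithms. Section 3 treats the noiseless case and Section 4 the regression model. Section 5 concludes, and the appendices contain the proofs.

**Notation:** For $u,v\in\mathbb R^n$, let $\langle u,v\rangle_n=n^{-1}\sum_iu_iv_i$ and $\|u\|_{2,n}^2=\langle u,u\rangle_n$. For coefficient vectors, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_0$ counts nonzero entries. $P_S$ is the orthogonal projection onto the span of the columns indexed by $S$.

## 2. $L_2$-Boosting with dyadic steps

Consider the model
$$y=f+\varepsilon,\qquad f=X\beta+a,$$
where $X$ is a fixed $n\times p$ design with $\|X_j\|_{2,n}=1$, $a$ is an approximation error, and $\varepsilon$ is noise.

Fix a ratio $r>1$ and a threshold $\theta\in(1/2,1)$. For $x>0$, let $[x]$ be the largest number $r^k$, $k\in\mathbb Z$, with $\theta r^k<x$. Thus
$$\theta[x]<x\le\theta r[x].\tag{1}$$
The dyadic case is $r=2$.

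### 2.1 Geometric $L_2$Boosting

**Algorithm 1.** Start from $\beta^0=0$. For $m=0,1,\dots$:

1. Compute the residual $U^m=y-X\beta^m$.
2. Choose $j^m$ maximizing $|\langle U^m,X_j\rangle_n|$ and put $\gamma^m=\langle U^m,X_{j^m}\rangle_n$. Terminate if $\gamma^m=0$.
3. Put $h_m=\min_{k\le m}[\,|\gamma^k|\,]$.
4. Update $\beta^{m+1}=\beta^m+\operatorname{sign}(\gamma^m)\,h_m\,e_{j^m}$.

In words, the algorithm takes steps of length $h$ while some correlation exceeds $\theta h$, and then divides $h$ by $r$.

### 2.2 Rounded $L_2$Boosting

**Algorithm 2.** In step 4 of Algorithm 1, replace $h_m$ by $[\,|\gamma^m|\,]$.

This is classical $L_2$Boosting with each step rounded to a power of $r$. For $r=2$ and $\theta=3/4$, it rounds to the nearest power of two.

**Comment 2.1.** Neither algorithm inspects the current coefficients, yet both can delete variables. Let $X_1,\dots,X_9$ be orthonormal, let $X_{10}$ have correlation $1/8$ with each of them, and let $y=X_1+\dots+X_9$. Take $r=2$ and $\theta=0.6$. The false variable $X_{10}$ enters first, with coefficient $1$. The next ten steps give each true variable the coefficient $1$ and reset that of $X_{10}$ to $0$.

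## 3. New Approximation Results for the Greedy Algorithm

In this section $y=X\beta$. As in LSK, write $\alpha^m=\beta-\beta^m$ and $V^m=X\alpha^m$.

### 3.1 Assumptions

**A.1 (Sparsity).** $T=\operatorname{supp}(\beta)$ has at most $s$ elements, where $s\ge1$.

**A.2 (SE).** For some $c\in(0,1)$, we have $\|Xb\|_{2,n}^2\ge(1-c)\|b\|^2$ whenever $\|b\|_0\le M_0$.

**A.3 (Tuning).** The ratio $r\ge2$ is an integer, and there is $\delta>0$ with
$$\tfrac12+\delta\le\theta\le1-c-\delta,\qquad M:=7r^2s/\delta\le M_0 .$$

A.2 is the lower half of the sparse eigenvalue condition of LSK. Suitable $\theta$ and $\delta$ exist exactly when $c<1/2$. Note that $\delta\le1/4$.

### 3.2 Approximation bounds

The mechanism fits in one line. Suppose that a sparse vector $b\in h\mathbb Z^p$ leaves all residual correlations at most $\theta h$, and put $\alpha=\beta-b$. Outside $T$ we have $h|\alpha_j|\le\alpha_j^2$, because $\alpha_j/h$ is an integer. Hence
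$$(1-c)\|\alpha\|^2\le\|X\alpha\|_{2,n}^2\le\theta h\|\alpha\|_1\le\theta\big(\|\alpha\|^2+sh^2/4\big).$$
Since $\theta<1-c$, this forces $\|\alpha\|^2=O(sh^2)$. So $b$ contains only $O(s)$ false variables, however many were selected on the way.

**Theorem 1 (Exponential convergence).** *Under A.1–A.3, at every step of Algorithm 1 or 2,*
$$\|V^{m+1}\|_{2,n}^2\le\Big(1-\frac{\delta^2}{3r^2s}\Big)\|V^m\|_{2,n}^2,\qquad|\operatorname{supp}(\beta^{m+1})\setminus T|\le\frac{6r^2s}{\delta}.$$
*In particular, $\beta^m$ reaches $\beta$ or converges to it exponentially.*

**Comment 3.1.** A Gaussian matrix with normalized columns satisfies A.2 with $c=1/6$ and $M_0$ any fixed multiple of $s$, with high probability, once $n\ge Cs\log(ep/s)$ (Baraniuk et al., 2008). Matching pursuit with rounded steps therefore recovers all $s$-sparse vectors from this many measurements.

**Comment 3.2.** Theorem 1 does not hold because false selections are rare. Under its assumptions, $|T^m|/s$ can be arbitrarily large (end of Appendix B.2). All but $O(s)$ of the false variables selected so far have been cancelled by revisits.

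### 3.3 Necessity of the assumptions

**Theorem 2 (Sharpness).** *There is a Lebesgue null set $\mathcal N\subset(1,\infty)$ with the following property. Let $\theta\in(1/2,1)$, $c\in(0,1)$ and $r>1/\theta$. Suppose that*

*(a) $r$ is an integer and $c>1-\theta$, or*

*(b) $r\notin\mathcal N$.*

*Then for every integer $K$ there are $s$, an $s$-sparse $\beta$, and a design with all Gram eigenvalues in $(1-c,1+c)$, such that Algorithm 1, however ties are broken, satisfies*
$$\|V^{m+Ks}\|_{2,n}^2\ge\tfrac12\|V^m\|_{2,n}^2>0\quad\text{for some }m.\tag{2}$$
*Suppose instead that*

*(c) $r$ is not an algebraic integer.*

*Then there is such an instance on which either (2) holds or $\|\beta^m\|_0>Ks$ for some $m$.*

If $c\ge1/2$, case (a) applies to every $\theta$ and every integer ratio. So Algorithm 1 with an integer ratio can be tuned to contract by a fixed multiple of $1/s$ per step, uniformly over designs and signals, if and only if $c<1/2$. Case (c) covers non-integer rationals. For example, Theorem 1 is false for $r=2.01$, whatever constants are used and however small $c$ is.

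## 4. Main Results

### 4.1 The LASSO rate with a feasible stopping rule

Fix $\alpha_0\in(0,1)$ and let $\lambda=2\sigma\sqrt{\log(2p/\alpha_0)/n}$.

**A.4 (Errors).** We have $\|a\|_{2,n}^2\le s\lambda^2$. With probability at least $1-\alpha_0$,
$$\max_j|\langle X_j,\varepsilon\rangle_n|\le\lambda\quad\text{and}\quad\sigma/2\le\|\varepsilon\|_{2,n}\le2\sigma .$$

The noise condition holds for i.i.d. $N(0,\sigma^2)$ errors when $n$ is large. Fix $C_u\ge6r/\delta$, put $\tau=C_u\lambda/\sigma$, and stop at
$$m^*=\min\{m:\ |\gamma^m|\le\tau\|U^m\|_{2,n}\}.$$
This is the residual ratio rule of LSK, written in terms of $\gamma^m$. It requires neither $s$ nor $\sigma$.

**Theorem 3 (LASSO rate).** *Assume A.1–A.4 and $8M\tau^2\le1$. With probability at least $1-\alpha_0$, Algorithms 1 and 2 satisfy*
$$\|\beta^{m^*}\|_0\le M,\qquad m^*\le1+\frac{3r^2s}{\delta^2}\log_+\frac{\|f\|_{2,n}^2}{\lambda^2},$$
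$$\max\big\{\|X\beta^{m^*}-f\|_{2,n}^2,\ \|X(\beta^{m^*}-\beta)\|_{2,n}^2\big\}\le50\,C_u^2M\lambda^2 .$$

For fixed tuning constants, the last bound is $O(\sigma^2s\log p/n)$, and the growth condition says that $s\log p/n$ is small. By A.2, also $\|\beta^{m^*}-\beta\|^2=O(s\lambda^2)$ and $\|\beta^{m^*}-\beta\|_1=O(s\lambda)$. The size of the signal affects only the number of steps. We have not optimized the constants.

If $s$ is known, the path also attains the minimax order $s\log(ep/s)/n$ (Raskutti, Wainwright and Yu, 2011).

**Corollary 1.** *Assume A.1–A.3 with $s\le p$, $a=0$ and i.i.d. $N(0,\sigma^2)$ errors. Redefine $\lambda=3\sigma\sqrt{\log(ep/s)/n}$, define $\tau$ and $m^*$ accordingly, and suppose $8M\tau^2\le1$. Then*
$$\|X(\beta^{m^*}-\beta)\|_{2,n}^2\le50\,C_u^2M\lambda^2$$
*with probability at least $1-2(s/ep)^s-2e^{-n/10}$.*

### 4.2 Post-$L_2$Boosting

**Corollary 2.** *On the event of Theorem 3, the least squares refit on $\hat T=\operatorname{supp}(\beta^{m^*})$ satisfies*
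$$\|P_{\hat T}y-f\|_{2,n}^2\le(50C_u^2+2)M\lambda^2 .$$

### 4.3 A lower bound for all stopping times

**Theorem 4.** *In cases (a) and (b) of Theorem 2, for every $K$ there is $s$ with the following property. For all large $n$ there are a design with $p=n-1$ and all Gram eigenvalues in $(1-c,1+c)$, and an $s$-sparse $\beta$, such that with $a=0$ and i.i.d. $N(0,1)$ errors, Algorithm 1 satisfies*
$$\mathbb P\Big(\inf_m\|X(\beta^m-\beta)\|_{2,n}^2\ge K\,\frac{s\log p}{n}\Big)\to1 .$$

On these designs the LASSO attains the rate $s\log p/n$ with a constant depending only on $c$.

## 5. Conclusion

When the sparse eigenvalues exceed $1/2$, the selection rule of $L_2$Boosting is good enough for the LASSO rate. It suffices to choose steps that later steps can cancel exactly.

Some questions remain open. Our lower bounds exclude a uniform constant but do not determine the worst-case order of the loss. They concern Algorithm 1, and Algorithm 2 might tolerate larger $c$. Irrational algebraic integers, such as the golden ratio, are not covered by either side of our results.

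## Appendix A. Iterates on a lattice

Here $\lambda\ge0$ is any number with
$$\|a\|_{2,n}^2\le s\lambda^2,\qquad\max_j|\langle X_j,\varepsilon\rangle_n|\le\lambda .\tag{3}$$
We assume A.1–A.3 and write $W^m=f-X\beta^m=V^m+a$. All arguments in this appendix are deterministic.

**Lemma 1.** *Let $h>0$ with $h\ge2\lambda/\delta$. Let $b\in h\mathbb Z^p$ satisfy $|T\cup\operatorname{supp}(b)|\le M_0$ and $\max_j|\langle y-Xb,X_j\rangle_n|\le\theta h$. Then $\|X(\beta-b)\|_{2,n}^2\le2sh^2/\delta$.*

*Proof.* Put $\alpha=\beta-b$ and $V=X\alpha$. We have $h|\alpha_j|\le\alpha_j^2$ for $j\notin T$, and $h|\alpha_j|\le\alpha_j^2+h^2/4$ for all $j$. By A.2,
$$h\|\alpha\|_1\le\frac{\|V\|_{2,n}^2}{1-c}+\frac{sh^2}4 .$$
Since $V=(y-Xb)-\varepsilon-a$,
$$\|V\|_{2,n}^2\le(\theta+\delta/2)\,h\|\alpha\|_1+\|V\|_{2,n}\|a\|_{2,n}.$$
By A.3, $(\theta+\delta/2)/(1-c)\le1-\delta/2$. Therefore
$$\frac\delta2\|V\|_{2,n}^2\le\frac{sh^2}4+\frac\delta4\|V\|_{2,n}^2+\frac{\|a\|_{2,n}^2}\delta .$$
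As $\|a\|_{2,n}^2\le s\delta^2h^2/4$, we get $\|V\|_{2,n}^2\le(1+\delta)sh^2/\delta$. ∎

**Lemma 2.** *For either algorithm, if $h_m\ge2\lambda/\delta$, then*

1. $\|W^{m+1}\|_{2,n}^2\le\|W^m\|_{2,n}^2-\delta h_m^2$;
2. $\|W^m\|_{2,n}^2\le3r^2sh_m^2/\delta$;
3. $|\operatorname{supp}(\beta^{m+1})\setminus T|\le6r^2s/\delta$.

*Proof.* The hypothesis also holds at all earlier steps, so we may use induction on $m$. Put $h=h_m$.

The step length $t$ satisfies $h\le t<|\gamma^m|/\theta$. Also $\lambda\le\delta t/2$. Hence
$$\|W^m\|_{2,n}^2-\|W^{m+1}\|_{2,n}^2\ge2t(|\gamma^m|-\lambda)-t^2\ge(2\theta-1-\delta)t^2\ge\delta h^2,$$
which is part 1.

Let $k\le m$ be the first index with $h_k=h$. Then $h=[\,|\gamma^k|\,]$, so $|\gamma^k|\le\theta rh$ by (1). All steps before $k$ have lengths that are powers of $r$ and at least $rh$. Since $r$ is an integer, $\beta^k\in rh\mathbb Z^p$. By induction, $|T\cup\operatorname{supp}(\beta^k)|\le M$.

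Put $Q=rh\sqrt{s/\delta}$. Lemma 1, applied with $rh$, gives $\|V^k\|_{2,n}\le\sqrt2\,Q$. Moreover $\|a\|_{2,n}\le\sqrt s\,\delta h/2\le Q/32$. By part 1,
$$\|W^m\|_{2,n}\le\|W^k\|_{2,n}\le\big(\sqrt2+\tfrac1{32}\big)Q,\qquad\|V^{m+1}\|_{2,n}\le\big(\sqrt2+\tfrac1{16}\big)Q .$$
Both bounds are below $\sqrt3\,Q$. The first gives part 2.

By induction, $\|\alpha^{m+1}\|_0\le s+6r^2s/\delta+1\le M$, so A.2 applies to $\alpha^{m+1}$. Since $\beta^{m+1}\in h\mathbb Z^p$ and $1-c>1/2$,
$$h^2|\operatorname{supp}(\beta^{m+1})\setminus T|\le\|\alpha^{m+1}\|^2\le2\|V^{m+1}\|_{2,n}^2\le6Q^2 .$$
This is part 3. ∎

## Appendix B. Proofs for Section 3

*Proof of Theorem 1.* Apply Lemma 2 with $\lambda=0$. Parts 1 and 2 give the contraction, and part 3 gives the support bound. By A.2, $\|\alpha^m\|^2\le2\|V^m\|_{2,n}^2$. ∎

### B.1 Digits in a typical base

Call $r>1$ *generic* if for every integer $B\ge1$ there is $\kappa>0$ such that the following holds for all large $\ell$. Whenever integers $d_0,\dots,d_\ell\in[-B,B]$ satisfy
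$$d_0\ne0,\qquad\Big|\sum_{i=0}^\ell d_ir^{\ell-i}\Big|\le B,\tag{4}$$
at least $\kappa\ell$ of them are nonzero. Let $\mathcal N$ be the set of non-generic ratios.

**Lemma 3.** *$\mathcal N$ has Lebesgue measure zero.*

Sublevel estimates like the one below are familiar from the theory of Bernoulli convolutions (Solomyak, 1995).

*Proof.* Fix $B$ and $0<x_0<x_1<x_2<1$. The constants $J,H,q_0$ below depend only on these numbers. For digits as above, the polynomial $P(x)=\sum_id_ix^i$ satisfies $|P(0)|\ge1$, and $|P|\le B/(1-x_2)$ on the disc $|x|\le x_2$. By Jensen's formula it has at most $J$ zeros $w_i$ in $|x|\le x_1$, where we take $J\ge1$.

Write $P(x)=Q(x)\prod_i(x-w_i)$. Then $|Q(0)|\ge1$, and the maximum principle gives $|Q|\le H$ on $|x|\le x_2$. The function $\log(H/|Q|)$ is nonnegative and harmonic on $|x|<x_1$. Harnack's inequality therefore gives $|Q|\ge q_0>0$ on $|x|\le x_0$.

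If $x=1/r\le x_0$ and (4) holds, then $|P(x)|\le Bx_0^\ell$. For large $\ell$, this puts $x$ within $(Bx_0^\ell/q_0)^{1/J}$ of some $w_i$. So each digit sequence satisfies (4) on a set of $x$ of measure $O(x_0^{\ell/J})$.

At most $(4eB/\kappa)^{\kappa\ell}$ sequences have fewer than $\kappa\ell$ nonzero digits. Choose $\kappa\in(0,1)$ with $(4eB/\kappa)^\kappa x_0^{1/J}<1$ and apply the Borel–Cantelli lemma. Finally, take a countable union over $B$ and over $x_0\uparrow1$. ∎

### B.2 A design that accumulates false variables

The digits of the true coefficients will activate a fresh group of false variables every few stages. We then show that these groups do not go away.

**Runs.** Let $G$ be a Gram matrix with unit diagonal. A *run* starts from $b=0$ and passes through stages $t=1,2,\dots$. In stage $t$, write $z=r^t(\beta-b)$.

- A move replaces $z_j$ by $z_j-\operatorname{sign}((Gz)_j)$. It is allowed only if $|(Gz)_j|\ge\theta$.
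- A stage ends, possibly without any move, at a point where $\|Gz\|_\infty\le\theta$.

Each move lowers $z'Gz$ by at least $2\theta-1$. If $\|G\beta\|_\infty<\theta$, the noiseless Algorithm 1 performs a run.

**Lemma 4.** *Let $K\ge1$. In each case of Theorem 2 there are $\bar t$, an $s$-sparse $\beta$, and a matrix $G$ with unit diagonal, eigenvalues in $(1-c,1+c)$ and $\|G\beta\|_\infty<\theta$, such that the following holds. In cases (a) and (b), every run has $z'Gz>Ks$ at the end of some stage $t\le\bar t$. In case (c), every run either has this property or has $\|b\|_0>Ks$ at the end of stage $\bar t$.*

*Proof.* **Constants.** In case (a), fix $\mu\in(1-c,\theta)$. Otherwise put $\mu=1$. Choose $\eta>0$ with
$$3\eta<\min\{\theta-1/r,\ 1-\theta\},$$
and in case (a) also $3\eta<\theta-\mu$. Choose integers $R\ge3$ and $D\ge2$ such that $\rho=2/R$ and $e_D=1/(r^D-1)$ satisfy
$$r\rho\le\eta,\qquad re_D/\rho\le\eta .$$
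Put $K_1=r^2K/(1-c)$ and fix $\Lambda\ge K_1$. In case (b), require also $\Lambda>2(1+r^2)K_1/\kappa$, where $\kappa$ belongs to $B=\lceil(r+1)^2\rceil$ in the definition of a generic ratio. The integer $L$ is chosen last and is large. Put $\bar t=2DL$.

**The design.** Index the true variables by $\omega\in\Omega=\{1,\dots,R\}^L$, so that $s=R^L$. Let $\chi_k(\omega)$ equal $1$ if $\omega_k=1$, equal $-1$ if $\omega_k=2$, and equal $0$ otherwise. Write $\mathbb E$ for the average over $\Omega$. Under this average the $\chi_k$ are independent, with mean zero and $\mathbb E\chi_k^2=\mathbb E|\chi_k|=\rho$. Set
$$\beta_\omega=\sum_{k=1}^L\chi_k(\omega)\,r^{-kD}.$$

The false variables form groups $F_1,\dots,F_L$, each of size $N=2\lceil\Lambda s/L\rceil$. Thus $2\Lambda s\le NL\le4\Lambda s$. Split each group into pairs $\{j,j'\}$. Up to symmetry, the only nonzero off-diagonal entries of $G$ are
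$$G_{jj'}=-(1-\mu),\qquad G_{\omega j}=-\frac{r\chi_k(\omega)}{\rho s}\quad(j\in F_k).$$
The vectors $\chi_k$ are orthogonal. Hence the block linking true and false variables has operator norm $r\sqrt{N/(\rho s)}=O(L^{-1/2})$. Without this block the eigenvalues lie in $[\mu,2-\mu]$. So those of $G$ lie in $(1-c,1+c)$ for large $L$. Also $\|G\beta\|_\infty\le re_D<\theta$ and $\beta'G\beta\le s$.

The correlations are
$$(Gz)_\omega=z_\omega-u_\omega,\qquad u_\omega=\frac r{\rho s}\sum_k\chi_k(\omega)\sum_{j\in F_k}z_j,$$
$$(Gz)_j=z_j-(1-\mu)z_{j'}-v_k,\qquad v_k=\frac r\rho\,\mathbb E[\chi_kz_\omega]\quad(j\in F_k).$$

Fix a run and suppose that
$$z'Gz\le Ks\quad\text{at the end of every stage }t\le\bar t.\tag{5}$$
Throughout these stages we then have $z'Gz\le r^2Ks$ and $\|z\|^2\le K_1s$. Each stage has at most $r^2Ks/(2\theta-1)$ moves. All estimates below are uniform over runs satisfying (5).

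**Step 1: most true variables are hardly disturbed.** At any fixed time, $u_\omega=\sum_kc_k\chi_k(\omega)$ with coefficients that do not depend on $\omega$. By Cauchy–Schwarz,
$$\sum_kc_k^2\le\frac{r^2N\|z\|^2}{\rho^2s^2}\le\frac{4r^2\Lambda K_1}{\rho^2L}.$$
By Hoeffding's inequality, the fraction of $\omega$ with $|u_\omega|>\eta$ is at most $2e^{-c'L}$, where $c'>0$ does not depend on $L$.

One move changes $u_\omega$ by at most $r/(\rho s)$. Place a checkpoint at the start of each stage and after every $\lceil\eta\rho s/r\rceil$ moves within it. Then $u_\omega$ always lies within $\eta$ of its value at the last checkpoint, and there are $O(L)$ checkpoints in total.

Call $\omega$ *regular* if $|u_\omega|\le2\eta$ throughout the first $\bar t$ stages. The fraction $\pi$ of irregular $\omega$ is $O(Le^{-c'L})$. Take $L$ so large that
$$(r/\rho)\big(\sqrt{\pi K_1}+\pi\big)\le\eta .$$

**Step 2: regular variables follow their digits.** We claim that a regular $\omega$ moves only in the stages $kD$, $k\le L$, with $\chi_k(\omega)\ne0$. In each of these it moves once, and $b_\omega$ changes by $\chi_k(\omega)r^{-kD}$.

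Argue by induction on the stage. At the start of a stage $t$ with $(k-1)D<t\le kD$,
$$|z_\omega-\chi_k(\omega)r^{t-kD}|\le e_D\le\eta .$$
If $t<kD$ or $\chi_k(\omega)=0$, then $|(Gz)_\omega|\le1/r+3\eta<\theta$, so no move is allowed. Otherwise $\chi_k(\omega)(Gz)_\omega\ge1-3\eta>\theta$ until $\omega$ moves, so it must move before the stage ends. Afterwards $|(Gz)_\omega|\le3\eta<\theta$ for the rest of the stage. After stage $DL$ we have $z_\omega=0$, and no further move is allowed.

**Step 3: the fields $v_l$.** Let $(k-1)D<t\le kD$ with $k\le L$. By Step 2, a regular $z_\omega$ lies within $e_D$ of $\chi_k(\omega)w_\omega$. Here $w_\omega=r^{t-kD}$, except that $w_\omega=0$ once $\omega$ has moved in stage $kD$. For irregular $\omega$, define $w_\omega=r^{t-kD}$. Cauchy–Schwarz on the irregular set gives, for every $l$,
$$\Big|v_l-\frac r\rho\,\mathbb E[\chi_l\chi_kw_\omega]\Big|\le\frac r\rho\big(e_D+\sqrt{\pi K_1}+\pi\big)\le2\eta .$$
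For $l\ne k$, the main term is at most $r\rho\le\eta$ in absolute value. For $l=k$ it lies in $[0,r]$, and it equals $r^{1+t-kD}$ when $t<kD$. After stage $DL$, the same estimate holds with main term zero. Consequently, for every $k$,
$$\begin{aligned}-3\eta\le v_k&\le r+3\eta&&\text{at all times},\\|v_k|&\le1/r+3\eta&&\text{before stage }kD-1,\\|v_k-1|&\le2\eta&&\text{during stage }kD-1.\end{aligned}\tag{6}$$

**Step 4: every false variable enters.** Consider a pair in $F_k$ at the end of stage $kD-1$, labelled so that $z_j\le z_{j'}$. Since $(Gz)_j\ge-\theta$,
$$\mu z_j\ge z_j-(1-\mu)z_{j'}\ge v_k-\theta>0 .$$
So $z_j>0$ for all $j\in F_k$ at that time.

**Step 5, case (a).** The false coordinates of $z$ are integers. After stage $kD-1$, those in $F_k$ are therefore at least $1$. Passing to a new stage multiplies them by $r$. If $z_j=1$ and $z_{j'}\ge1$, then (6) gives $(Gz)_j\le\mu+3\eta<\theta$, so $z_j$ cannot be lowered. Thus they all stay at least $1$. At the end, $\|z\|^2\ge NL\ge2\Lambda s>K_1s$, which contradicts (5).

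**Step 5, case (b).** Let $z_j(t)$ be the value of a false coordinate at the end of stage $t$, with $z_j(0)=0$. Since $\mu=1$, (6) gives $|z_j(t)|\le\theta+r+3\eta\le r+1$. The numbers $d_t=z_j(t)-rz_j(t-1)$ are integers, and $|d_t|\le B$.

By Step 4, the first nonzero $d_t$ occurs at some $t_0\le DL$. Moreover,
$$\Big|\sum_{t=t_0}^{\bar t}d_tr^{\bar t-t}\Big|=|z_j(\bar t)|\le B .$$
As $r$ is generic and $L$ is large, at least $\kappa DL$ of the $d_t$ are nonzero. Since $d_t^2\le(1+r^2)\big(z_j(t)^2+z_j(t-1)^2\big)$,
$$\sum_{t\le\bar t}z_j(t)^2\ge\frac{\kappa DL}{2(1+r^2)} .$$
Sum over the $NL\ge2\Lambda s$ false variables and average over the $2DL$ stages. Some stage ends with $\|z\|^2\ge\kappa\Lambda s/(2(1+r^2))>K_1s$, which contradicts (5).

**Step 5, case (c).** By (6), a variable $j\in F_k$ does not move before stage $kD-1$. It ends that stage at an integer within $\theta+2\eta<1$ of $1$, so $z_j=1$. From then on, $z_j$ is the value at $r$ of a monic polynomial with integer coefficients, and so is never zero. Thus (5) implies $\|b\|_0\ge NL>Ks$ at the end of stage $\bar t$. ∎

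*Proof of Theorem 2.* Apply Lemma 4 with $4K$ in place of $K$, and take any design with Gram matrix $G$. Unless the support alternative of case (c) occurs, there are $m$ and $h$ such that $\|V^m\|_{2,n}^2>4Ksh^2$, $|\gamma^m|\le\theta h$, and all later steps have length at most $h$. By convexity, for $l\le Ks$,
$$\|V^{m+l}\|_{2,n}^2\ge\|V^m\|_{2,n}^2-2|\gamma^m|\,\|\beta^{m+l}-\beta^m\|_1\ge\|V^m\|_{2,n}^2-2Ksh^2\ge\tfrac12\|V^m\|_{2,n}^2 .$$
In particular the algorithm does not terminate during these steps, and (2) holds. ∎

*Proof of Comment 3.2.* Use the same design with $\mu=1$, an integer $r$, and $c<1-\theta$. Lemma 1 shows that (5) holds with $K=2/\delta$. Steps 1–4 then apply, so at least $2\Lambda s$ false variables are selected, where $\Lambda$ is arbitrarily large. ∎

## Appendix C. Proofs for Section 4

### C.1 Upper bounds

*Proof of Theorem 3.* We use only (3) and $\sigma/2\le\|\varepsilon\|_{2,n}\le2\sigma$. Since $C_u\ge48$, the growth condition gives
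$$\sqrt{2M}\,\tau\le\tfrac12,\qquad\|a\|_{2,n}\le\sqrt{2M}\,\lambda\le\sigma/96 .$$

We first show by induction that $h_m\ge2\lambda/\delta$ for all $m<m^*$. Suppose this holds at all steps before $m$. By Lemma 2, $|T\cup\operatorname{supp}(\beta^m)|\le M$, so A.2 yields
$$\|\alpha^m\|_1\le\sqrt{2M}\,\|V^m\|_{2,n}.\tag{7}$$
Therefore
$$\|V^m+\varepsilon\|_{2,n}^2\ge\|\varepsilon\|_{2,n}^2+\|V^m\|_{2,n}^2-2\lambda\sqrt{2M}\,\|V^m\|_{2,n}\ge\sigma^2/4-2M\lambda^2 .$$
It follows that $\|U^m\|_{2,n}\ge\sigma/2-2\sigma/96\ge\sigma/3$. If $m<m^*$, then $|\gamma^m|>C_u\lambda/3\ge2r\lambda/\delta$. By (1), $[\,|\gamma^m|\,]\ge2\lambda/\delta$, which completes the induction.

Lemma 2 now gives, for $m<m^*$,
$$\lambda^2\le\delta h_m^2\le\|W^m\|_{2,n}^2\le\exp\Big(-\frac{\delta^2m}{3r^2s}\Big)\|f\|_{2,n}^2 .$$
This proves the bound on $m^*$. Lemma 2 also gives the support bound, and hence (7), at $m^*$.

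Write $V=V^{m^*}$. From $V=U^{m^*}-\varepsilon-a$ and (7),
$$\|V\|_{2,n}\le\sqrt{2M}\,(|\gamma^{m^*}|+\lambda)+\|a\|_{2,n}.$$
The stopping rule gives $|\gamma^{m^*}|\le\tau(\|V\|_{2,n}+\|a\|_{2,n}+2\sigma)$. Substituting and rearranging,
$$\|V\|_{2,n}+\|a\|_{2,n}\le4\|a\|_{2,n}+(4C_u+2)\sqrt{2M}\,\lambda\le5C_u\sqrt{2M}\,\lambda .$$
Both error bounds follow. ∎

*Proof of Corollary 1.* We move the part of the noise that is strongly correlated with the design into the approximation error. Put $\ell=\log(ep/s)\ge1$. By Laurent and Massart (2000, Lemma 1), each of the events $\chi^2_k\ge k+2\sqrt{kx}+2x$ and $\chi_k^2\le k-2\sqrt{kx}$ has probability at most $e^{-x}$.

For $k\ge s$ there are at most $e^{k\ell}$ sets of size $k$. Take $x=2k\ell$ and a union bound. With the stated probability,
$$\|P_S\varepsilon\|_{2,n}^2\le8\sigma^2|S|\ell/n<|S|\lambda^2\quad\text{whenever }|S|\ge s,$$
and also $0.6\sigma\le\|\varepsilon\|_{2,n}\le2\sigma$.

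Let $S$ maximize $\|P_S\varepsilon\|_{2,n}^2-|S|\lambda^2$. Comparison with the empty set gives $|S|<s$. Enlarging $S$ to size $s$ shows that $a'=P_S\varepsilon$ satisfies $\|a'\|_{2,n}^2\le s\lambda^2$.

Put $\varepsilon'=\varepsilon-a'$. Adding $j$ to $S$ raises $\|P_S\varepsilon\|_{2,n}^2$ by at least $\langle\varepsilon',X_j\rangle_n^2$, so $|\langle\varepsilon',X_j\rangle_n|\le\lambda$ for all $j$. Since $\|a'\|_{2,n}\le\sigma/96$, we also have $\sigma/2\le\|\varepsilon'\|_{2,n}\le2\sigma$. The proof of Theorem 3 now applies to $y=X\beta+a'+\varepsilon'$. ∎

*Proof of Corollary 2.* By orthogonality and A.2,
$$\|P_{\hat T}y-f\|_{2,n}^2=\|(I-P_{\hat T})f\|_{2,n}^2+\|P_{\hat T}\varepsilon\|_{2,n}^2\le\|W^{m^*}\|_{2,n}^2+2M\lambda^2 .\qquad∎$$

### C.2 Lower bound

*Proof of Theorem 4.* Take $(G,\beta)$ from Lemma 4 with $K'=4r^2K$ in place of $K$, where we may assume $K\ge1$. Let $p_0$ be its dimension.

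**Removing ties.** Call $(G,\beta)$ *tie-free* if, for every $b$ whose entries are finite integer combinations of powers of $r$, the numbers $|(G(\beta-b))_j|$ differ from one another and from all $\theta r^t$, $t\in\mathbb Z$. There are countably many possible violations. Each is a nontrivial polynomial equation in the off-diagonal entries of $G$ and the entries $\beta_\omega$. So there are tie-free pairs $(G_i,\beta_i)\to(G,\beta)$ with unit diagonal and support in $\Omega$.

The number of moves in the first $\bar t$ stages is bounded uniformly in $i$. Along a subsequence, Algorithm 1 therefore makes the same moves in the same stages. In the limit these moves form a run for $(G,\beta)$, because runs are defined by weak inequalities. By Lemma 4, $z'Gz>K's$ at the end of some stage $t^*$. This strict inequality and the eigenvalue bounds persist for large $i$.

Fix such an $i$ and rename the pair $(G,\beta)$. As there are no ties, adding a sufficiently small vector to the correlations changes no move up to the end of stage $t^*$.

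**Adding noise.** Take a design with Gram matrix $\operatorname{diag}(G,I_{p-p_0})$ and $p=n-1$. Its columns can be chosen centered. Algorithm 1 is equivariant under scaling by powers of $r$. Scale $\beta$ by such a power so that the step length $h$ of stage $t^*$ satisfies
$$2h\le\sqrt{\log p/n}<2rh .$$
Put $\xi_j=\langle X_j,\varepsilon\rangle_n$. Then $\max_{j\le p_0}|\xi_j|=O_P(n^{-1/2})=o_P(h)$.

The two blocks are orthogonal, so at each step length the algorithm makes the same moves in the first block as it would on that block alone. With probability tending to one, these are the noiseless moves up to the end of stage $t^*$. The noiseless error is non-increasing. Hence $\|X(\beta^m-\beta)\|_{2,n}^2\ge K'sh^2$ up to that time.

From then on, $|\xi_j-\beta^m_j|\le\theta h$ for every $j>p_0$, since further moves of such a coordinate only reduce this quantity. Thus $|\beta_j^m|\ge h$ whenever $|\xi_j|\ge2h$. These events are independent across $j>p_0$, and each has probability at least $p^{-1/2+o(1)}$. With probability tending to one, at least $K's$ of them occur. So $\|X(\beta^m-\beta)\|_{2,n}^2\ge K'sh^2$ at all later times as well.

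Finally, $K'sh^2\ge Ks\log p/n$. ∎

## References

- Baraniuk, R., Davenport, M., DeVore, R. and Wakin, M. (2008). A simple proof of the restricted isometry property for random matrices. *Constr. Approx.* 28.
- Bickel, P., Ritov, Y. and Tsybakov, A. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* 37.
- Blumensath, T. and Davies, M. (2009). Iterative hard thresholding for compressed sensing. *Appl. Comput. Harmon. Anal.* 27.
- Bühlmann, P. (2006). Boosting for high-dimensional linear models. *Ann. Statist.* 34.
- Bühlmann, P. and Yu, B. (2003). Boosting with the $L_2$ loss. *J. Amer. Statist. Assoc.* 98.
- Efron, B., Hastie, T., Johnstone, I. and Tibshirani, R. (2004). Least angle regression. *Ann. Statist.* 32.
- Freund, R., Grigas, P. and Mazumder, R. (2017). A new perspective on boosting in linear regression via subgradient optimization and relatives. *Ann. Statist.* 45.
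- Friedman, J. (2001). Greedy function approximation: a gradient boosting machine. *Ann. Statist.* 29.
- Goyal, V., Vetterli, M. and Thao, N. (1998). Quantized overcomplete expansions in $\mathbb R^N$. *IEEE Trans. Inform. Theory* 44.
- Gribonval, R. and Vandergheynst, P. (2006). On the exponential convergence of matching pursuits in quasi-incoherent dictionaries. *IEEE Trans. Inform. Theory* 52.
- Kueck, J., Luo, Y., Spindler, M. and Wang, Z. (2023). Estimation and inference of treatment effects with $L_2$-boosting in high-dimensional settings. *J. Econometrics* 234.
- Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28.
- Luo, Y., Spindler, M. and Kueck, J. (2016, 2025). High-dimensional $L_2$-Boosting: rate of convergence. arXiv:1602.08927; revised version in *J. Mach. Learn. Res.* 26.
- Mallat, S. and Zhang, Z. (1993). Matching pursuits with time-frequency dictionaries. *IEEE Trans. Signal Process.* 41.
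- Raskutti, G., Wainwright, M. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inform. Theory* 57.
- Solomyak, B. (1995). On the random series $\sum\pm\lambda^n$ (an Erdős problem). *Ann. of Math.* 142.
- Stankewitz, B. (2024). Early stopping for $L^2$-boosting in high-dimensional linear models. *Ann. Statist.* 52.
- Temlyakov, V. (2007). Greedy algorithms with prescribed coefficients. *J. Fourier Anal. Appl.* 13.
- Torczon, V. (1997). On the convergence of pattern search algorithms. *SIAM J. Optim.* 7.
- Vogt, M. (2018). On the differences between $L_2$Boosting and the Lasso. arXiv:1812.05421.
- Xiao, L. and Zhang, T. (2013). A proximal-gradient homotopy method for the sparse least-squares problem. *SIAM J. Optim.* 23.
- Zhang, T. (2011). Sparse recovery with orthogonal matching pursuit under RIP. *IEEE Trans. Inform. Theory* 57.
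- Zhao, P. and Yu, B. (2007). Stagewise Lasso. *J. Mach. Learn. Res.* 8.
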